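\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wb}{\overline{\mathbf{w}}^*}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Tracking Rates for Streaming Data\\ Under Temporal Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

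\begin{abstract}
Learning from a data stream can be posed as tracking the minimizer of a
weighted average of all losses received so far. For smooth and strongly
convex losses, Abrar, Michelusi, and Larsson bounded the tracking error (TE)
of $E$ gradient descent (GD) updates per time step by $\mathcal{O}(1/t)$ under
uniform weights, and by a nonzero floor under $\gamma$-discounted weights.
These updates cost $Et$ sample gradients at time $t$. We determine the best TE
attainable under the same assumptions and with the same budget. Under uniform
weights, the minimax TE is $t^{-p_E}$ up to logarithmic factors, where
$p_E=1+\frac{E(E+2)}{2(E+1)}$. The cost of a single GD update thus yields
$t^{-7/4}$. Randomization is necessary, since the dimension-free rate of
deterministic algorithms is $\Theta(1/t)$. Under discounted weights, there is
no floor: the minimax TE is $\gamma^{(1+o(1))Et/\ln t}$ for every condition
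number larger than one, and a deterministic algorithm attains it. The matching
lower bounds hold for all adaptive randomized algorithms.
\end{abstract}

\section{Introduction}

A model trained on streaming data has to be revised whenever a sample arrives,
and only a limited amount of computation fits between two arrivals. The learner
therefore follows a moving target
\begin{align}
\wb_t=\arg\min_{\w\in\mathbb{R}^d}F_t(\w),\qquad t\ge1,
\end{align}
and is judged by the tracking error (TE) $\|\w_t-\wb_t\|$ of its model $\w_t$.

Classical results treat $F_t$ as a generic sequence. Gradient descent (GD)
then stays within a multiple of the minimizer drift \cite{Polyak,Survey}, and
prediction--correction methods do better when the drift is smooth in time
\cite{PC}. Abrar, Michelusi, and Larsson \cite{AML} instead let $F_t$ be a
weighted average of the sample losses $f_1,\dots,f_t$. With $E$ GD updates per
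time step, they obtain a TE of $\mathcal{O}(1/t)$ for uniform weights. For
weights discounted by a factor $\gamma$, they obtain a floor proportional to
$(1-\gamma)\alpha/(1-\alpha)$, where $\alpha$ is the contraction factor of the
$E$ updates. Their later work \cite{AML2,AML3} covers networks and windowed
weights, with the same $1/t$ term and the same type of floor. These bounds
concern full-gradient updates. They leave open what can be achieved with the
$Et$ sample gradients that such updates consume at time $t$.

Sample gradients are the usual measure of cost in finite-sum optimization,
where variance reduction \cite{SVRG,SAGA} improves on GD. Two results from that
area are closest to ours. Hannah \emph{et al.} \cite{Hannah} showed that, for a
static sum of $n$ losses with condition number $\kappa\ll n$, a constant number
of passes shrinks the objective gap by a factor $\mathcal{O}(\sqrt{\kappa/n})$.
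They also gave a lower bound for oblivious linear methods. These bounds agree up
to a constant factor in the number of passes. In our setting such a factor
multiplies the exponent of $t$, so they do not identify the rate.
Mavrothalassitis \emph{et al.} \cite{CSVRG} minimize all $n$ prefix averages to
objective gap $\epsilon$ with
$\widetilde{\mathcal{O}}(n\epsilon^{-1/3}+\epsilon^{-1/2})$ sample gradients in
total. For a total budget of order $n^2$, this corresponds to a distance
$\widetilde{\mathcal{O}}(n^{-3/2})$. Neither paper treats discounted weights.

In this work, we keep the model, the assumptions, and the per-step budget $Et$
of \cite{AML}, and we optimize over algorithms. We prove that the minimax root
mean squared TE is
\begin{align}
\text{uniform weights:}\quad&\widetilde{\Theta}\big(t^{-p_E}\big),
\qquad p_E\triangleq1+\frac{E(E+2)}{2(E+1)},\label{main_u}\\
\text{discounted weights:}\quad&\gamma^{(1+o(1))\,Et/\ln t},\label{main_d}
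\end{align}
where the tilde hides powers of $\ln t$. The upper bounds hold in every
dimension. The lower bounds hold for $d\ge\ln t$ in \eqref{main_u} and for every
$d\ge1$ in \eqref{main_d}. We also show that deterministic algorithms cannot
improve on $1/t$ under uniform weights in high dimension. Finally, under
discounting, we find the per-step cost of an asymptotic error $\epsilon$,
including its leading constant.

Section~\ref{sec:model} describes the model and the class of algorithms.
Section~\ref{sec:TE} proves \eqref{main_u} and \eqref{main_d}.
Section~\ref{sec:num} evaluates the resulting formulas, and
Section~\ref{sec:concl} concludes. The hard streams behind the randomized lower
bounds are constructed in the Appendix.

\section{System Model}
\label{sec:model}
At each time $t\ge1$, an agent receives a sample with loss
$f_t:\mathbb{R}^d\to\mathbb{R}$. As in \cite{AML}, the objective is
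\begin{align}
F_t(\w)=\sum_{i=1}^t a_i(t)f_i(\w),\qquad
a_i(t)=\frac1t\ \text{ (uniform)}\quad\text{or}\quad
a_i(t)=\frac{(1-\gamma)\gamma^{t-i}}{1-\gamma^t}\ \text{ (discounted)},
\end{align}
where $0<\gamma<1$. We write $\TE(t)=\|\w_t-\wb_t\|$.

A \emph{query} at time $t$ selects an index $i\le t$ and a point $\y$, and
returns $f_i(\y)$ and $\nabla f_i(\y)$. An algorithm with \emph{budget} $Q_t$
makes at most $Q_t$ queries at time $t$ and then outputs $\w_t$. It may be
adaptive and randomized, it knows the weights and the constants in the
assumptions below, and it may remember all earlier answers. The stream is fixed
in advance. One evaluation of $\nabla F_t$ takes $t$ queries, so the GD scheme of
\cite{AML} has budget
\begin{align}
Q_t=Et,\qquad E\in\{1,2,\dots\}.
\end{align}
Our algorithms obey this budget on every run, and use only the gradients.

For a random scalar or vector $\x$, let
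$\|\x\|_\rms=(\mathbb{E}\|\x\|^2)^{1/2}$. The \emph{worst-case TE} of an
algorithm at time $t$ is the supremum of $\|\TE(t)\|_\rms$ over the streams that
satisfy the assumptions below. Its infimum over algorithms is the
\emph{minimax TE}. The $\limsup$ of the worst-case TE as $t\to\infty$ is the
\emph{worst-case asymptotic TE} (ATE).

\section{Tracking Error Analysis}
\label{sec:TE}
We first collect the tools shared by the two weighting schemes. The
assumptions are those of \cite{AML}.

\begin{Ass}\label{A1}
Every $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{Ass}
\begin{Ass}\label{A2}
The minimizer $\w_t^*$ of every $f_t$ satisfies $\|\w_t^*\|\le C$.
\end{Ass}

We call a stream \emph{valid} if it satisfies both assumptions, and we set
\begin{align*}
\kappa=\frac L\mu,\qquad m=\frac{\mu+L}2,\qquad q=1-\frac1\kappa,\qquad
\beta=1-\frac1{2\kappa},\qquad B=(1+\sqrt\kappa)C,\qquad C'=\kappa B.
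\end{align*}
We assume $\kappa>1$, since for $\kappa=1$ one query reveals a loss completely.
The upper bounds use three known facts.

\begin{lemma}[{\cite[Lemmas 1 and 2, Sec.~III-A]{AML}}]\label{lem:basic}
(a) If $f$ satisfies Assumption~\ref{A1}, then $\x\mapsto\x-\nabla f(\x)/L$ is
$q$-Lipschitz. (b) On a valid stream, $\|\wb_t\|\le\sqrt\kappa\,C$, and hence
$\|\w_i^*-\wb_t\|\le B$. (c) On a valid stream with uniform weights,
$\|\wb_{t+1}-\wb_t\|\le C'/(t+1)$.
\end{lemma}

Both randomized lower bounds rest on the next lemma, which is proved in the
Appendix. It says that the minimizer can be located accurately only after the
losses have been queried near it. For a fixed time $t$, call a query, made at
any time, \emph{$\rho$-close} if its point is at distance less than $\rho$ from
$\wb_t$.

\begin{lemma}\label{lem:hard}
There are absolute constants $c_0,c_1>0$ with the following property. Fix $t$,
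$d$, a nonempty set $\cI\subseteq\{1,\dots,t-1\}$, and integers $P>|\cI|$ and
$H\ge\ln(dP)$. Write $a_i=a_i(t)$ and
\begin{align*}
r=a_tC,\qquad \theta=c_0\,q\,P^{-1/d}d^{-2}H^{-3/2}\le\tfrac12 .
\end{align*}
Call $\rho$ admissible if $c_1\sqrt d\,2^{-H}r\le\rho\le r$. There is a random
stream such that, for every deterministic algorithm that makes fewer than $P$
queries to $\cI$ up to the end of time $t$, with probability at least $3/4$ the
stream is valid and all of the following hold.
\begin{enumerate}
\item[(a)] No query to $\cI$ made before time $t$ is $\theta r$-close.
\item[(b)] Let $\y$ be the output $\w_t$, or the point of a query to $\cI$ at
time $t$. If $\rho$ is admissible and no index in $\mathcal{A}\subseteq\cI$ has
received a $\rho$-close query before $\y$, then
\[
\|\y-\wb_t\|\ge\theta\rho\Big(\sum_{i\in\mathcal{A}}a_i^2\Big)^{1/2}.
\]
\item[(c)] Let the weights be uniform, let $\cI=\{1,\dots,t-1\}$, and let
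$\rho,\rho'$ be admissible with $\rho\le\rho'/2$. Suppose that, by the end of
time $t$, at most half of the indices in $\cI$ have received a $\rho$-close
query, and at most $M$ have received two or more $\rho'$-close queries. Then
\[
\TE(t)\ge\frac{\theta\rho}{8\sqrt{1+M+8t(\rho/\rho')^2}}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:yao}
The random stream does not depend on the algorithm. We may therefore fix the
random seed of a randomized algorithm, apply the lemma, and use Fubini's
theorem. Any bound on $\TE(t)$ implied by (a)--(c) then holds on some fixed valid
stream with probability at least $3/4$ over the seed. (On invalid streams, we
stop the algorithm when its budget runs out.) A lower bound in dimension $d$
extends to higher dimensions by adding $mw_j^2/2$ to every loss for each extra
coordinate $w_j$.
\end{remark}

\subsection{Uniform Weights}
As in SAGA \cite{SAGA}, our algorithm stores one gradient
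$\g_i=\nabla f_i(\z_i)$ per sample and uses this table as a control variate.
It renews the table in passes with geometrically growing batches (cf.\
\cite{FS}). Each pass brings the points $\z_i$ closer to $\wb_t$ by a factor of
about $\sqrt t$. However, $E$ complete passes would leave no queries with which
to exploit the final table. We therefore let $K$ random samples miss one pass,
and spend the $K$ saved queries on improving the output. The exponent $p_E$
results from balancing these two effects.

At time $t$, let
\begin{align}
J=\lceil\kappa\ln t\rceil+1,\qquad
b=\Big\lfloor\frac{t^{E/(E+1)}}{64EJ}\Big\rfloor,\qquad
K=4EJb,\qquad G=6\kappa\sqrt{EJ}.
\end{align}
Let $t_0\ge4$ be such that $b\ge9\kappa^2$ for all $t\ge t_0$. Since
$t^{E/(E+1)}\ge\sqrt t$, we can take $t_0$ polynomial in $E$ and $\kappa$. For
$t\ge t_0$,
\begin{align}
G^2\le K,\qquad \frac{t^{E/(E+1)}}{32}\le K\le\frac{t^{E/(E+1)}}{16},\qquad
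\frac{\kappa}{\sqrt b}=\frac{G}{3\sqrt K}.\label{params}
\end{align}
Suppose $\{1,\dots,t\}$ is split into a set $\cK$ of size $K$ and its complement
$\cM$. A \emph{step with batch} $\cB\subseteq\cM$ draws a fresh uniform
$b$-subset $\cB'$ of $\cK$, and maps $\x$ to $\x^+=\x-\widehat\g(\x)/L$, where
\begin{align}
\widehat\g(\x)=\frac1t\sum_{i=1}^t\g_i
+\frac{t-K}{t|\cB|}\sum_{i\in\cB}\big(\nabla f_i(\x)-\g_i\big)
+\frac{K}{tb}\sum_{i\in\cB'}\big(\nabla f_i(\x)-\g_i\big).
\end{align}

\noindent\textbf{Algorithm 1.} Before time $t_0$, run GD. At time $t_0$, set
$\x=\mathbf0$ and all $\g_i=\mathbf0$. This corresponds to $\z_i=\w_i^*$; the
points $\z_i$ are needed only in the analysis. At a time $t>t_0$, keep the table
and set $\x=\w_{t-1}$ and $\g_t=\nabla f_t(\x)$. After this initialization, draw
$\cK$ uniformly at random, and run the following phase for $k=1,\dots,E$.
\begin{enumerate}
\item \emph{Sweep.} Permute $\cM$ uniformly at random and cut it into batches
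$\cB_0,\cB_1,\dots$ with $|\cB_j|=\lceil\beta^{-2j}\rceil$, except that the last
may be smaller. Starting from a copy $\x_0$ of $\x$, obtain $\x_{j+1}$ from
$\x_j$ by a step with batch $\cB_j$. When the sweep is over, store the gradients
already computed: $\g_i=\nabla f_i(\x_j)$ for $i\in\cB_j$.
\item \emph{Polish.} Apply $J$ steps to $\x$, each with a fresh uniform
$b$-subset of $\cM$ as its batch.
\item \emph{Refresh.} If $k<E$, set $\g_i=\nabla f_i(\x)$ for all $i\in\cK$.
\end{enumerate}
Finally, output $\w_t=\x$.

\begin{prop}\label{prop:uu}
Algorithm 1 has budget $Et$. Under uniform weights, on every valid stream and in
every dimension,
\begin{align}
\|\TE(t)\|_\rms\le24\,C'\,G^{E+1}\,t^{-p_E}
=\mathcal{O}\big(t^{-p_E}(\ln t)^{(E+1)/2}\big),\qquad\forall t\ge2t_0 .
\end{align}
\end{prop}
\begin{proof}
Since $\beta^{-2(J-1)}\ge e^{(J-1)/\kappa}\ge t$, a sweep has at most $J$
batches. The number of queries at time $t\ge t_0$ is thus at most
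\[
1+E(t-K)+3EJb+(E-1)K=Et-EJb+1\le Et .
\]

\emph{One step.} Let $D^2$ and $D'^2$ be the expected averages of
$\|\z_i-\wb_t\|^2$ over $\cM$ and over $\cK$, for the table in use. For any
batches, $\widehat\g$ is the gradient of a convex combination of losses plus a
linear function. Lemma~\ref{lem:basic}(a) therefore gives, on every run,
\[
\|\x^+-\wb_t\|\le q\|\x-\wb_t\|+\|\widehat\g(\wb_t)\|/L .
\]
Put $\vv_i=\nabla f_i(\wb_t)-\g_i$, so that $\|\vv_i\|\le L\|\z_i-\wb_t\|$, and
let $\overline\vv_{\mathcal{A}}$ be the average of $\vv_i$ over a set
$\mathcal{A}$. Because $\nabla F_t(\wb_t)=\mathbf0$,
\[
\widehat\g(\wb_t)=\frac{t-K}t(\overline\vv_{\cB}-\overline\vv_{\cM})
+\frac Kt(\overline\vv_{\cB'}-\overline\vv_{\cK}).
\]
Given the table and $\cK$, each batch is a uniform subset of its size. The
variance of a mean of $n$ draws without replacement is at most $1/n$ times the
second moment of one draw. Minkowski's inequality now yields
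\begin{align}
\|\x^+-\wb_t\|_\rms\le q\|\x-\wb_t\|_\rms+\frac{D}{\sqrt{|\cB|}}
+\frac{KD'}{t\sqrt b}.\label{step}
\end{align}
No independence between $\x$ and $\cB$ was used, so \eqref{step} also applies
within a sweep.

\emph{One time step.} Just after the initialization at time $t$, let
\[
U_t=\max\Big\{\|\x-\wb_t\|_\rms,\
\Big(\frac1t\sum_{i=1}^t\mathbb{E}\|\z_i-\wb_t\|^2\Big)^{1/2}\Big\}.
\]
Let $D_k$ and $e_k$ be the values of $D$ and $\|\x-\wb_t\|_\rms$ after phase $k$.
Set $D_0=e_0=U_t$ and $V_k=\max\{D_k,e_k\}$. Since $\cK$ is drawn independently
of the table, initially $D,D'\le U_t$. Together with the refresh, this shows that
$D'\le e_{k-1}$ during the sweep and the polish of phase $k$. Define
\[
\omega_1=G/\sqrt t,\qquad\omega_2=G\sqrt K/t,
\]
and note that $\omega_2\le\omega_1\le1/4$ by \eqref{params}. In phase $k$, the last
term of \eqref{step} is at most $\omega_2e_{k-1}/(3\kappa)$.

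In sweep $k$, every batch except the last has $|\cB_j|^{-1/2}\le\beta^j$. Since
$q+\frac1{2\kappa}=\beta$, induction on $j$ in \eqref{step} gives
\[
\|\x_j-\wb_t\|_\rms\le2\kappa\beta^jV_{k-1}+\tfrac13\omega_2e_{k-1}
\]
for every batch index $j$. We have
$D_k^2=\sum_j\frac{|\cB_j|}{t-K}\|\x_j-\wb_t\|_\rms^2$, with
$|\cB_j|\beta^{2j}\le2$ and $t-K\ge t/2$. Hence
\begin{align}
D_k\le4\kappa\sqrt{J/t}\;V_{k-1}+\tfrac13\omega_2e_{k-1}\le\omega_1V_{k-1}.
\label{Dk}
\end{align}
For the polish, we apply \eqref{step} $J$ times and use
$q^J\le1/t\le\omega_2/3$ to obtain
\begin{align}
e_k\le\frac{G}{3\sqrt K}D_k+\frac23\omega_2e_{k-1}.\label{ek}
\end{align}
As $G\le\sqrt K$, \eqref{Dk} and \eqref{ek} imply $V_k\le\omega_1^kU_t$.
Substituting this into \eqref{ek} and using $\omega_2\le\omega_1$, a second
induction gives $e_k\le(GK^{-1/2}\omega_1^k+\omega_2^k)U_t$. Now
\[
\frac E2+\frac{E}{2(E+1)}=E-\frac{E^2}{2(E+1)}=p_E-1 ,
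\]
so \eqref{params} and $G\ge6$ give
\begin{align}
\|\TE(t)\|_\rms=e_E\le\big(\sqrt{32}\,G^{E+1}+G^E\big)t^{1-p_E}U_t
\le6G^{E+1}t^{1-p_E}U_t.\label{eE}
\end{align}

\emph{Across time steps.} At the end of time $t$, we have $e_E\le U_t/4$. The
root mean squared distance of all $t$ table points from $\wb_t$ is at most
$(D_E^2+\frac Kte_{E-1}^2)^{1/2}\le U_t/2$. Appending $\z_{t+1}=\w_t$ preserves
this bound. By Lemma~\ref{lem:basic}(c),
\[
U_{t+1}\le\frac{U_t}2+\frac{C'}{t+1},
\]
and $U_{t_0}\le B$ by Lemma~\ref{lem:basic}(b). Induction gives
$U_t\le2^{t_0-t}B+3C'/t$, which is at most $4C'/t$ for $t\ge2t_0$. Substituting
into \eqref{eE} completes the proof.
\end{proof}

Next, we show that no algorithm has a larger exponent.

\begin{prop}\label{prop:ul}
Let the weights be uniform, let $t$ be sufficiently large in terms of $E$ and
$\kappa$, and let $d\ge\ln t$. For every algorithm with budget $Et$, there is a
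valid stream on which, with probability at least $3/4$,
\begin{align}
\TE(t)\ge C\,t^{-p_E}(\ln t)^{-4(E+2)}.
\end{align}
\end{prop}
\begin{proof}
By Remark~\ref{rem:yao}, it suffices to derive the bound from
Lemma~\ref{lem:hard}. We take
\[
d=\lceil\ln t\rceil,\qquad\cI=\{1,\dots,t-1\},\qquad P=Et^2,\qquad
H=\lceil(E+1)\log_2t\rceil .
\]
Then $r=C/t$ and $\theta=\Theta((\ln t)^{-7/2})$. For real $n\in[1,t]$ and
$0\le k\le E$, define
\[
\rho_k(n)=\theta r\,(\theta\sqrt n/t)^k .
\]
These radii lie in $[\theta^{E+1}t^{-E}r,\theta r]$, so they are admissible for
large $t$. Let $\cC_k(n)$ be the set of $i\in\cI$ for which one of the first $k$
queries to $f_i$ at time $t$ is $\rho_k(n)$-close. Part (a) of the lemma gives:
\begin{itemize}
\item[($*$)] An index outside $\cC_k(n)$ that has so far received at most $k$
queries at time $t$ has never received a $\rho_k(n)$-close query.
\end{itemize}
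We claim that
\begin{align}
|\cC_k(n)|\le kn.\label{count}
\end{align}
Clearly $\cC_0(n)=\emptyset$. Suppose $\cC_k(n)\ne\emptyset$, and let $\y$ be the
first $\rho_k(n)$-close query to $\cI$ at time $t$. Before $\y$, each index of
$\mathcal{A}=\cC_k(n)\setminus\cC_{k-1}(n)$ has received at most $k-1$ queries at
time $t$. By ($*$) and part (b),
\[
\rho_k(n)>\|\y-\wb_t\|\ge\theta\rho_{k-1}(n)\sqrt{|\mathcal{A}|}/t .
\]
Thus $|\mathcal{A}|<n$, and \eqref{count} follows by induction.

In the rest of this proof, let $K=t^{E/(E+1)}$, and let $N_i$ be the number of
queries to $f_i$ at time $t$.

\emph{Case 1: at least $EK$ indices in $\cI$ have $N_i\le E-1$.} By
\eqref{count}, at least $K$ of them lie outside $\cC_{E-1}(K)$. By ($*$) and part
(b),
\[
\TE(t)\ge\rho_E(K)=\theta^{E+1}Ct^{-p_E}.
\]

\emph{Case 2: fewer than $EK$ indices in $\cI$ have $N_i\le E-1$.} The budget
gives $\sum_{i\in\cI}(N_i-E)\le E$. Hence at most $E+E^2K\le2E^2K$ indices in $\cI$
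have $N_i>E$. Take $\rho=\rho_E(t/(8E))$ and $\rho'=\rho_{E-1}(K)$. By ($*$) and
\eqref{count}, at most $2E^2K+t/8\le(t-1)/2$ indices have received a $\rho$-close
query. If $N_i\le E$ and $f_i$ has received two $\rho'$-close queries, then both
were made at time $t$ by part (a), and so $i\in\cC_{E-1}(K)$. We may thus take
$M=2E^2K+(E-1)K\le3E^2K-1$. Moreover,
\[
8t\Big(\frac\rho{\rho'}\Big)^2=\frac{\theta^2}{E}\Big(\frac t{8EK}\Big)^{E-1}
\le t^{(E-1)/(E+1)}\le K,
\]
which also shows that $\rho\le\rho'/2$. Part (c) now gives
\[
\TE(t)\ge\frac{\theta\rho}{16E\sqrt K}
=\frac{\theta^{E+2}}{16E(8E)^{E/2}}\,Ct^{-p_E}.
\]
In both cases the stated bound follows for large $t$.
\end{proof}

Propositions~\ref{prop:uu} and \ref{prop:ul} establish \eqref{main_u}. The next
result shows that randomization cannot be dispensed with. Its proof follows the
resisting-oracle idea of Woodworth and Srebro \cite{WS}, in which new
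information is placed in the losses that were not queried recently. Here and in
the Appendix, $\chi(\w)=\chi_1(\|\w\|)$, where $\chi_1$ is a fixed smooth function
equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The norms of $\chi$,
$\nabla\chi$, and $\nabla^2\chi$ are bounded by absolute constants.

\begin{prop}\label{prop:det}
Let the weights be uniform, $t\ge7$, and $d\ge Et^2$. For every deterministic
algorithm with budget $Et$, there is a valid stream with
$\TE(t)\ge(c_2q)^{3E}C/t$, where $c_2>0$ is an absolute constant.
\end{prop}
\begin{proof}
Before time $t$, answer all queries according to $f_i(\w)=\frac m2\|\w\|^2$.
Choose a unit vector $\uu$ orthogonal to all points queried so far, and let
$f_t(\w)=\frac m2\|\w-C\uu\|^2$. Put $s_0=C/t$ and $\x_0=s_0\uu$. We construct
nested open balls $\mathbb{B}_k$, with centers $\x_k$ and radii $s_k$, such that at
the start of stage $k$:
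(i) no query so far lies in $\mathbb{B}_k$;
(ii) every loss has Hessian $m\mathbf{I}$ on $\mathbb{B}_k$; and
(iii) $\x_k$ minimizes $F_t$.
These properties hold for $k=0$.

Let $n=\lceil t/3\rceil$. In stage $k=0,\dots,3E-1$, answer the next $n$ queries,
or as many as remain, using the current losses. At least $t-1-n\ge n$ of the
losses $f_1,\dots,f_{t-1}$ are not queried in this stage. Choose a unit vector
$\vv$ orthogonal to $\y-\x_k$ for every point $\y$ queried so far, and also for
$\y=\w_t$ if the algorithm has finished. This is possible because
$Et(t+1)/2+1<d$. To $n$ of the unqueried losses, add
\[
-\lambda s_k\,\vv^\top(\w-\x_k)\,\chi\big(4(\w-\x_k)/s_k\big).
\]
Here $\lambda$ is a small absolute multiple of $L-\mu$, chosen so that
$\lambda\le m/4$ and the added Hessian has norm at most $(L-\mu)/2$. The added
term and its gradient vanish outside $\mathbb{B}_k$. By (i), all earlier answers
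remain correct. By (ii), Assumption~\ref{A1} is preserved. Since
$\mathbf0\notin\mathbb{B}_0$, the modified losses are still minimized at $\mathbf0$.

The added term is affine within distance $3s_k/4$ of $\x_k$. Hence (ii) and (iii)
hold at the next stage with
\[
s_{k+1}=\frac{n\lambda}{tm}s_k\le\frac{s_k}4,\qquad\x_{k+1}=\x_k+s_{k+1}\vv .
\]
The choice of $\vv$ gives $\|\y-\x_{k+1}\|\ge s_{k+1}$ for all the points $\y$
above, which proves (i). The budget is exhausted by the end of the last stage, so
$\TE(t)\ge s_{3E}\ge(\lambda/(3m))^{3E}C/t$. Finally, $(L-\mu)/m\ge q$.
\end{proof}

\begin{remark}
In \cite{AML}, the rate $1/t$ is described as unimprovable, on the basis of a
lower bound for the sum that appears in the GD analysis.
Proposition~\ref{prop:det} proves this claim for all deterministic algorithms in
high dimension. It does not extend to randomized ones. Since $p_E\ge7/4$,
Proposition~\ref{prop:uu} gives $\sum_tt^2\,\mathbb{E}[\TE(t)^2]<\infty$, so
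Algorithm 1 satisfies $t\,\TE(t)\to0$ almost surely on every valid stream.
\end{remark}

\subsection{Discounted Weights}
Under discounting, GD spends most of its budget on samples of negligible weight.
We instead reuse stale gradients, as in incremental and lazily aggregated
gradient methods \cite{IAG,LAG}, and recompute each one with a period roughly
proportional to the age of its sample. The total cost is then a harmonic sum.

We say that $f_{t+1-j}$ has \emph{age} $j$, and we write $\ell=\ln(1/\gamma)$. The
weight of age $j$ is at most $\gamma^{j-1}$. Its refresh period is
\begin{align}
\tau_j=\min\{\tau\in\{1,2,\dots\}:\ \beta^\tau\le8\kappa j^2\gamma^{j-1}\}.
\label{period}
\end{align}

\noindent\textbf{Algorithm 2.} Given an integer $N\ge0$, let
$T=\lceil N\ell/\ln(1/\beta)\rceil$. At time $t$, set $\x_1=\mathbf0$ and
$\g_1=\dots=\g_t=\mathbf0$. For $k=1,\dots,T$:
\begin{enumerate}
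\item for each $j\le t$ such that $\tau_j$ divides $k$, set
$\g_j=\nabla f_{t+1-j}(\x_k)$;
\item set $\x_{k+1}=\x_k-\frac1L\sum_{j=1}^ta_{t+1-j}(t)\,\g_j$.
\end{enumerate}
Output $\w_t=\x_{T+1}$.

\begin{prop}\label{prop:du}
There is a constant $c\ge1$, depending only on $\kappa$ and $\gamma$, with the
following property. For all $Q\ge1$ and $t\ge1$, Algorithm 2 with
$N=\lfloor Q/(\ln Q+c)\rfloor$ makes at most $Q$ queries at time $t$. Under
discounted weights, on every valid stream and in every dimension, it achieves
\begin{align}
\TE(t)\le(1+\sqrt\kappa)\,C\,\gamma^{\lfloor Q/(\ln Q+c)\rfloor}.
\end{align}
\end{prop}
\begin{proof}
We show by induction that $\|\x_k-\wb_t\|\le B\beta^{k-1}$. The case $k=1$ is
Lemma~\ref{lem:basic}(b). In the update at iteration $k$, we have
$\g_j=\nabla f_{t+1-j}(\z_j)$, where $\z_j$ is as follows. Let
$k'=\tau_j\lfloor k/\tau_j\rfloor\ge k-\tau_j+1$. Then $\z_j=\x_{k'}$ if $k'\ge1$,
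and $\z_j=\w^*_{t+1-j}$ if $k'=0$. In both cases,
\[
\|\z_j-\wb_t\|\le B\beta^{k'-1}\le B\beta^{k-\tau_j}.
\]
If $\tau_j=1$, then $\z_j=\x_k$. Otherwise, the minimality in \eqref{period} gives
$\beta^{\tau_j-1}>8\kappa j^2\gamma^{j-1}$, and therefore
\[
a_{t+1-j}(t)\,\|\z_j-\x_k\|\le2B\gamma^{j-1}\beta^{k-\tau_j}
\le\frac{B\beta^{k-1}}{4\kappa j^2}.
\]
We compare the update with an exact GD step. Lemma~\ref{lem:basic}(a),
$L$-smoothness, and $\sum_jj^{-2}<2$ give
\[
\|\x_{k+1}-\wb_t\|\le qB\beta^{k-1}+\frac{B\beta^{k-1}}{2\kappa}=B\beta^k .
\]
This completes the induction, so $\TE(t)\le B\beta^T\le B\gamma^N$.

It remains to count the queries. There are none if $N=0$. Let $N\ge1$, and let
implied constants depend on $\kappa$ and $\gamma$. By \eqref{period} and the choice
of $T$,
\[
\tau_j\ln(1/\beta)\ge(j-1)\ell-\ln(8\kappa j^2),\qquad
T\ln(1/\beta)\le N\ell+\ln(1/\beta).
\]
Hence $\tau_j\le T$ only if $j\le c'N$, for a constant $c'$. Moreover,
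\[
\frac T{\tau_j}\le\big(N+\mathcal{O}(1)\big)
\Big(\frac1j+\mathcal{O}\Big(\frac{\ln 2j}{j^2}\Big)\Big)\qquad\forall j\ge1,
\]
where for bounded $j$ we simply use $\tau_j\ge1$. Summing over $j\le c'N$ gives
$\sum_j\lfloor T/\tau_j\rfloor\le N(\ln N+c)$ for a constant $c\ge1$. For the stated
$N$, this is at most $N(\ln Q+c)\le Q$.
\end{proof}

The harmonic sum is unavoidable, even for scalar losses.

\begin{prop}\label{prop:dl}
Let the weights be discounted, and let $Q$ be an integer that is sufficiently
large in terms of $\kappa$ and $\gamma$. Let $t>\lceil Q/\ln^2Q\rceil$ and $d\ge1$.
For every algorithm that makes at most $Q$ queries at each time up to $t$, there is
a valid stream on which, with probability at least $3/4$,
\begin{align}
\TE(t)\ge C\,\gamma^{\,Q/(\ln Q-4\ln\ln Q)}.
\end{align}
\end{prop}
\begin{proof}
Let $n=\lceil Q/\ln^2Q\rceil$ and $\cI=\{t-n,\dots,t-1\}$. These losses receive at
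most $(n+1)Q<Q^2$ queries up to the end of time $t$. We apply
Lemma~\ref{lem:hard} and Remark~\ref{rem:yao} with $d=1$, $P=Q^2$, and $H=Q$. Then
$\theta=c_0qQ^{-7/2}$. Since $a_{t-j}\ge(1-\gamma)\gamma^j$, for large $Q$ we have
\begin{align}
\theta r\ge CQ^{-4},\qquad\theta a_{t-j}\ge Q^{-4}\gamma^j .\label{gain}
\end{align}
Let $N_j$ be the number of queries to $f_{t-j}$ at time $t$. We have
$\sum_{j=1}^n(N_j+1)\le Q+n$, whereas
\[
\sum_{j=1}^n\frac1{j\ell+4\ln Q}\ge\frac1\ell\ln\frac{(n+1)\ell+4\ln Q}{\ell+4\ln Q}
\ge\frac{\ln Q-3\ln\ln Q-\mathcal{O}(1)}{\ell}.
\]
Consequently, some $j\le n$ satisfies
\begin{align}
(N_j+1)(j\ell+4\ln Q)\le\frac{\ell\,(Q+n)}{\ln Q-3\ln\ln Q-\mathcal{O}(1)}.
\label{pigeon}
\end{align}
For this $j$, put $\rho_k=CQ^{-4}(Q^{-4}\gamma^j)^k$ for $0\le k\le N_j+1$. By
\eqref{gain} and \eqref{pigeon}, we have
$Ce^{-\mathcal{O}(Q/\ln Q)}\le\rho_k\le\theta r$, so these radii are admissible for
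large $Q$.

By part (a), no query to $f_{t-j}$ before time $t$ is $\rho_0$-close. Applying
part (b) with $\mathcal{A}=\{t-j\}$ and using \eqref{gain}, we find by induction
that the $k$-th query to $f_{t-j}$ at time $t$ is not $\rho_k$-close. One more
application, to the output, gives $\TE(t)\ge\rho_{N_j+1}$. By \eqref{pigeon},
\[
\ln\frac{C}{\rho_{N_j+1}}\le4\ln Q+\frac{\ell\,(Q+n)}{\ln Q-3\ln\ln Q-\mathcal{O}(1)}
\le\frac{\ell\,Q}{\ln Q-4\ln\ln Q}
\]
for large $Q$, which proves the claim.
\end{proof}

\begin{remark}
Taking $Q=Et$ in Propositions~\ref{prop:du} and \ref{prop:dl} proves
\eqref{main_d}. With the budget of GD, the TE thus decays faster than every power
of $t$, although the minimizer may move by a constant amount at every step. The
floor in \cite{AML} comes from the way GD allocates its queries.
\end{remark}

The same two results settle the case of a budget that does not grow with time.

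\begin{prop}
Under discounted weights, the smallest constant budget for which some algorithm
has worst-case ATE at most $\epsilon$ is
\begin{align}
Q=(1+o(1))\,\frac{\ln(1/\epsilon)\,\ln\ln(1/\epsilon)}{\ln(1/\gamma)},
\qquad\epsilon\to0 .
\end{align}
\end{prop}
\begin{proof}
By Propositions~\ref{prop:du} and \ref{prop:dl}, the optimal worst-case ATE with
budget $Q$ is $\exp(-(1+o(1))\ell Q/\ln Q)$ as $Q\to\infty$. It is nonincreasing in
$Q$, and inverting this relation gives the claim.
\end{proof}

\begin{remark}
The leading constant does not depend on $\kappa$, $C$, or $d$, and Algorithm 2
needs only the $\mathcal{O}(\ln(1/\epsilon))$ most recent samples. In comparison,
\cite[Prop.~3]{AML} uses $\mathcal{O}(\ln(1/\epsilon))$ full gradients per time
step. This amounts to order $\ln^2(1/\epsilon)$ queries even if each gradient is
truncated to those samples.
\end{remark}

\section{Numerical Results}
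\label{sec:num}
The values in this section are evaluations of the formulas above; no
simulations are reported. Under uniform weights, the decay exponents at equal
budget are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$E$ & 1 & 2 & 3 & 4 & 5\\\hline
GD \cite{AML}, and optimal deterministic & 1 & 1 & 1 & 1 & 1\\
Algorithm 1, and optimal randomized & $7/4$ & $7/3$ & $23/8$ & $17/5$ & $47/12$
\end{tabular}
\end{center}
Increasing $E$ by one improves only the constant for GD, whereas it adds more than
$1/2$ to $p_E$. We have not optimized $G$ or $t_0$, so this is a comparison for
large $t$.

Under discounted weights with $\kappa=2$ and $\gamma=1/2$, rule \eqref{period}
refreshes the 12 newest samples in every iteration. The samples of ages 13, 20,
40, and 80 have periods 2, 16, 59, and 151, respectively.

\section{Conclusion}
\label{sec:concl}
We characterized how accurately the minimizer of a temporally weighted loss can
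be tracked with the sample gradients used by $E$ GD updates per time step. Under
uniform weights, the rate $1/t$ improves to $t^{-p_E}$, which is optimal up to
logarithmic factors and requires randomization in high dimension. Under
discounted weights, the error floor is replaced by the optimal decay
$\gamma^{(1+o(1))Et/\ln t}$. For uniform weights, the exact logarithmic factors
and the optimal exponent in a fixed dimension remain open.

\appendix
We prove Lemma~\ref{lem:hard} by perturbing quadratic losses with Gaussian
fields on many length scales. We use three standard facts.
\begin{enumerate}
\item[(G1)] Let $\xi$ be a continuous centered Gaussian process on a compact set,
with variance at most $v$, and let $\mathcal{N}(\varepsilon)$ be the covering
numbers of the set in the metric $\|\xi(\x)-\xi(\y)\|_\rms$. Then
$\mathbb{E}\sup\xi\le c\int_0^\infty\sqrt{\ln\mathcal{N}(\varepsilon)}\,
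\mathrm{d}\varepsilon$ for an absolute constant $c$, and
$\Pr(\sup\xi>\mathbb{E}\sup\xi+u)\le e^{-u^2/(2v)}$ for $u>0$
\cite[Thms.~1.3.3 and 2.1.1]{AT}.
\item[(G2)] Suppose finitely many linear functionals of a Gaussian field are
observed, each chosen as a function of the earlier observations. Then the
conditional law of the field is Gaussian, with the covariance it would have if the
realized functionals had been fixed in advance. This follows by conditioning on
one observation at a time. Its use in lower bounds is classical \cite{TWW}.
\item[(G3)] Let $(X,\mathbf{Y},Z)$ be jointly Gaussian, with $Z$ uncorrelated with
$\mathbf{Y}$ and $\Var Z>0$. Then $\Var(X\mid\mathbf{Y})\ge\Cov(X,Z)^2/\Var Z$. This
is the Cauchy--Schwarz inequality for $Z$ and $X-\mathbb{E}[X\mid\mathbf{Y}]$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
In this proof, $c$ denotes positive absolute constants that may change from line
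to line.

\emph{Construction.} Fix an even, smooth, compactly supported function $\psi$ on
$\mathbb{R}$, scaled and dilated so that $\int\psi^2=\int(\psi')^2=1$. Let $\xi$ be
the centered stationary Gaussian field on $\mathbb{R}^d$ with covariance
\[
\Cov(\xi(\x),\xi(\y))=\prod_{j=1}^d(\psi*\psi)(x_j-y_j).
\]
The covariance is smooth, so $\xi$ has a smooth version \cite[Sec.~1.4]{AT}.
Differentiating the covariance shows that $(\xi(\x),\nabla\xi(\x))$ is standard
normal in $\mathbb{R}^{d+1}$, and that partial derivatives of order at most three
have variance at most $c$. Values and derivatives at two points are uncorrelated
if the points are at distance at least $R=R_0\sqrt d$, where $R_0\ge1$ is an
absolute constant. We take $c_1=4R_0$.

Let $\mathcal{S}=\{r2^{-k}:0\le k<H\}$. Take independent copies $\xi_{i,s}$ of $\xi$
for $i\in\cI\cup\{0\}$ and $s\in\mathcal{S}$, and set
\[
h_i(\w)=\sum_{s\in\mathcal{S}}s^2\,\xi_{i,s}(\w/s).
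\]
Independently, let $\mathbf{c}$ be uniform in the ball $\|\mathbf{c}\|\le C$. Define
\begin{align*}
f_i(\w)&=\tfrac m2\|\w\|^2+\pi_i(\w),\qquad
\pi_i(\w)=\lambda\,\chi(\w/r)\,(h_0+h_i)(\w),\qquad i\in\cI,\\
f_t(\w)&=\tfrac m2\|\w-\mathbf{c}\|^2,
\end{align*}
where $\lambda=c_3(L-\mu)(dH)^{-3/2}$ for a small absolute constant $c_3$. All other
losses equal $\frac m2\|\w\|^2$.

\emph{Validity.} For $\|\w\|\le4r$, the fields $\xi_{i,s}$ are evaluated in the ball
of radius $2^{H+1}$. For a partial derivative of order at most two, the metric in
(G1) is at most $c\min\{1,\sqrt d\,\|\x-\y\|\}$. On this ball, therefore,
$\mathcal{N}(\varepsilon)\le(1+c\sqrt d\,2^H/\varepsilon)^d$, and
$\mathcal{N}(\varepsilon)=1$ for $\varepsilon\ge c$. There are at most $PH(d+1)^2$
such derivatives among all the fields, and $H\ge\ln(dP)$. By (G1) and a union
bound, with probability at least $7/8$ all of them are bounded in absolute value by
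$c\sqrt{dH}$ on the ball.

On this event, the product rule and $s\le r$ give
\[
\|\nabla^2\pi_i\|\le c\lambda\,dH\sqrt{dH}\le(L-\mu)/8
\]
everywhere, provided $c_3$ is small. This proves Assumption~\ref{A1}. Since
$\nabla\pi_i$ vanishes for $\|\w\|\ge4r$, we also get
$\|\nabla\pi_i\|\le(L-\mu)r/2\le mr$. Hence $\|\w_i^*\|\le r\le C$ for $i\in\cI$,
which proves Assumption~\ref{A2}. The optimality condition
$m\wb_t=ma_t\mathbf{c}-\sum_{i\in\cI}a_i\nabla\pi_i(\wb_t)$ further gives
$\|\wb_t\|\le2r$.

\emph{Small gradients are unlikely.} The following probabilities are computed
without conditioning on validity. Let $\delta=P^{-1/d}/8$, so that
$\delta^d\le1/(8P)$.

First, let $\y$ be a query to $\cI$ made before time $t$. It depends only on the
fields. Given the fields, $\nabla F_t(\y)$ is uniform in a ball of radius $mr$.
Except with probability $\delta^d$, therefore,
\begin{align}
\|\nabla F_t(\y)\|\ge\delta mr.\label{early}
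\end{align}

Next, let $\y$ be a query to $\cI$ at time $t$, or the output. Call the value and
gradient of $h_0+h_i$, at the point of an earlier query to $i\in\cI$, an
\emph{observation}. The observations and $\mathbf{c}$ determine all earlier answers,
and hence $\y$. By (G2), given the observations and $\mathbf{c}$, the vector
\[
\mathbf{X}=\sum_{i\in\cI}a_i\nabla(h_0+h_i)(\y)
\]
is Gaussian. Let $\sigma^2$ be the smallest eigenvalue of its conditional
covariance. If $\sigma>0$, its density is at most $(2\pi\sigma^2)^{-d/2}$. A ball of
radius $\delta\sigma$ lies in a cube of side $2\delta\sigma$, and so has probability
at most $\delta^d$. For $\|\y\|\le3r$, we have
$\nabla F_t(\y)=m\y-ma_t\mathbf{c}+\lambda\mathbf{X}$. Except with probability
$\delta^d$, therefore,
\begin{align}
\|\y\|>3r\qquad\text{or}\qquad\|\nabla F_t(\y)\|\ge\lambda\delta\sigma.\label{late}
\end{align}

There are at most $P$ points $\y$ in total. Thus, with probability at least $3/4$,
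the validity event and all instances of \eqref{early} and \eqref{late} hold. We
work on this event from now on. We choose $c_0$ so small that
$\theta\le\min\{\delta/2,\ \lambda\delta/(4RL)\}$.

\emph{Part (a).} This follows from \eqref{early}, because
$\|\nabla F_t(\y)\|\le L\|\y-\wb_t\|$ and $m/L\ge1/2$.

\emph{Reduction for parts (b) and (c).} In part (c), let $\y=\w_t$. Both claimed
bounds are at most $\rho/2$, so we may assume that $\|\y-\wb_t\|<\rho/2$. Then
$\|\y\|\le3r$, and \eqref{late} gives
\begin{align}
\|\y-\wb_t\|\ge4R\theta\sigma.\label{dist}
\end{align}
As $\rho$ is admissible, there is $s\in\mathcal{S}$ with
$\rho/(4R)<s\le\rho/(2R)$. Every query that is not $\rho$-close is at distance more
than $Rs$ from $\y$.

By (G2), $\sigma$ is a deterministic function of $\y$ and of the indices and points
of the earlier queries. To bound it, we treat these as fixed, and compute all
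covariances below under the unconditional law of the fields. Fix a unit vector
$\uu$, and define the independent standard normal variables
\[
\zeta_i=\uu^\top(\nabla\xi_{i,s})(\y/s),\qquad i\in\cI\cup\{0\}.
\]

\emph{Part (b).} We may assume $\mathcal{A}\neq\emptyset$. The variable
$Z=\sum_{i\in\mathcal{A}}a_i\zeta_i$ is uncorrelated with all observations. Also,
$\Var Z=\sum_{\mathcal{A}}a_i^2$ and
$\Cov(Z,\uu^\top\mathbf{X})=s\sum_{\mathcal{A}}a_i^2$. Since $\uu$ is arbitrary, (G3)
gives $\sigma\ge s(\sum_{\mathcal{A}}a_i^2)^{1/2}$. Together with \eqref{dist}, this
proves (b).

\emph{Part (c).} Choose $S\in\mathcal{S}$ with $\rho'/(4R)<S\le\rho'/(2R)$, so that
$s/S\le2\rho/\rho'\le1$. Split $\cI$ into three sets:
\begin{itemize}
\item $\cI_0$, the indices with no $\rho$-close query;
\item $\cI_1$, the indices with exactly one $\rho'$-close query $\y_i$, that query
being also $\rho$-close;
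\item $\cI_2$, the remaining indices, which have two or more $\rho'$-close queries.
\end{itemize}
By hypothesis, $|\cI_0|\ge(t-1)/2\ge|\cI_1|$ and $|\cI_2|\le M$.

The function $\phi(\w)=\Cov(\zeta_i,h_i(\w))$ does not depend on $i$. It vanishes,
together with its gradient, at every query that is not $\rho$-close. Moreover,
$\uu^\top\nabla\phi(\y)=s$, and the Cauchy--Schwarz inequality gives $|\phi|\le s^2$
and $\|\nabla\phi\|\le s$. For $i\in\cI_1$, let
\[
\zeta_i'=\frac{\phi(\y_i)}{S^2}\,\xi_{i,S}(\y_i/S)
+\frac{\nabla\phi(\y_i)^\top}{S}(\nabla\xi_{i,S})(\y_i/S),\qquad
\phi_i(\w)=\Cov(\zeta_i',h_i(\w)).
\]
Since $(\xi,\nabla\xi)$ is standard normal at each point, $\phi_i$ has the same value
and gradient as $\phi$ at $\y_i$. Every other query to $f_i$ is at distance more than
$\rho'-\rho\ge RS$ from $\y_i$, so $\phi_i$ and its gradient vanish there. Also,
\[
\Var\zeta_i'\le2(s/S)^2\le8(\rho/\rho')^2,\qquad
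|\uu^\top\nabla\phi_i(\y)|\le S\sqrt{\Var\zeta_i'}\le\sqrt2\,s .
\]

Now take
\[
Z=\zeta_0-\sum_{i\in\cI_1}\zeta_i'-\sum_{i\in\cI_2}\zeta_i .
\]
The function $\w\mapsto\Cov(Z,(h_0+h_i)(\w))$ equals $\phi$ for $i\in\cI_0$, equals
$\phi-\phi_i$ for $i\in\cI_1$, and is zero for $i\in\cI_2$. In each case it vanishes,
together with its gradient, at all queries to $f_i$. Hence $Z$ is uncorrelated with
the observations. Finally,
\[
\Var Z\le1+M+8t(\rho/\rho')^2,\qquad
\Cov(Z,\uu^\top\mathbf{X})\ge\frac st\big(|\cI_0|-(\sqrt2-1)|\cI_1|\big)
\ge\frac{s(t-1)}{4t}\ge\frac s8 .
\]
By (G3), $\sigma\ge\frac s8\big(1+M+8t(\rho/\rho')^2\big)^{-1/2}$. Together with
\eqref{dist}, this proves (c).
\end{proof}

\end{document}
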